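# Bayesian Inference from Published Marginals: A Dichotomy for Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The privacy of published marginals is often judged through their maximum entropy distribution, which has a closed form when the marginals are decomposable. An attacker who learns about the population from the release holds different beliefs. We study the cost of computing those beliefs under a symmetric Dirichlet prior with a fixed rational parameter α > 0. The case α = 1 is the classical problem of counting and uniformly sampling contingency tables.

We show that decomposability is not enough, and we identify the condition that replaces it. For *nested* collections of marginals and every fixed α, we give a deterministic approximation scheme that is quasi-polynomial in the numbers of records and attributes. For every fixed collection that is not nested, approximate inference is NP-hard for each α < 1/24. Hence, unless NP has randomized quasi-polynomial algorithms, the nested collections are exactly those that admit quasi-polynomial inference for every fixed α.

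## 1. INTRODUCTION

Before releasing marginals of a confidential table, a publisher needs to know what they reveal. Kifer and Gehrke [14] measure both privacy and utility on the maximum entropy distribution, and they require decomposable marginals so that this distribution is easy to compute. For such marginals it describes an attacker who regards all assignments of values to individuals as equally likely. Kifer [13] later showed that an attacker who learns correlations from the release can infer much more.

Figure 1 shows the difference. A table has ten patients. One marginal says that two are old, and another says that two have cancer. The attacker puts a Dirichlet(α) prior on the four cell probabilities. The limit α = ∞ is the maximum entropy attacker.

| α | No old patient has cancer | One does | Both do | A given old patient has cancer |
|---|---|---|---|---|
| ∞ | 0.62 | 0.36 | 0.02 | 0.20 |
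| 1 | 0.33 | 0.33 | 0.33 | 0.50 |
| 1/2 | 0.24 | 0.20 | 0.56 | 0.66 |
| 1/100 | 0.01 | 0.00 | 0.99 | 0.99 |

**Figure 1: Posterior probabilities for four attackers**

For which collections of marginals can such numbers be computed? For two marginals and α = 1, polynomial-time sampling and approximate counting were achieved only recently [17, 18]. For collections that are not decomposable, even the existence of a consistent table is NP-complete [1, 12]. Every other decomposable collection lies between these results.

Section 2 defines the inference problems, and Section 3 defines nested collections and states the dichotomy. In Section 4 we show that a vector of row sums has a short linear summary, which approximately determines its weighted table count against all column sums at once. In Section 5 we use these summaries to prune a dynamic program. Section 6 proves hardness. It applies already to the collection ABC, BCD, DE that serves as the running example of [14].

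In summary, we contribute an approximation scheme for all nested collections and all fixed Dirichlet priors, and a matching hardness theorem for α < 1/24. We do not settle α ≥ 1/24 for collections that are decomposable but not nested.

## 2. PRELIMINARIES

### 2.1 Tables and Marginals

A *schema* is a family of attribute sets, none containing another, that covers all $d$ attributes. Attribute domains are finite and are part of the input. A *table* $X$ assigns a nonnegative integer $X_e$ to each cell $e$ of the product domain.

A *release* $b$ lists one marginal for each set in the schema, each with $N$ records. A table is *consistent* with $b$ if it has these marginals. We write $a_e$ for the release of a single record in cell $e$.

The *interaction graph* joins two attributes if they share a marginal. A schema is *decomposable* if this graph is chordal and the schema is its family of maximal cliques [15].

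### 2.2 The Attacker

Fix a rational α > 0. All implied constants may depend on α. If the cell probabilities are drawn from Dirichlet(α, …, α) and the records are then drawn independently, the probability of $X$ is proportional to

$$w(X)=\prod_e w(X_e),\qquad w(m)=\binom{m+\alpha-1}{m}.$$

Let $Z(b)$ be the total weight of the tables consistent with $b$. The posterior on these tables is $w(X)/Z(b)$. When α = 1, $Z(b)$ is the number of consistent tables.

**DEFINITION 2.1 (INFERENCE PROBLEMS).** *The input is a release $b$ and an accuracy $0<\varepsilon\le 1/2$.*

- COUNT: *approximate $Z(b)$ within a factor $e^{\pm\varepsilon}$.*
- CELL: *given $e$ and $k$, approximate the posterior probability of $X_e\ge k$ within $\pm\varepsilon$.*
- SAMPLE: *draw a table within total variation distance $\varepsilon$ of the posterior.*

*The last two problems assume $Z(b)>0$. Running time is measured in $d$, $N$ and $1/\varepsilon$, so counts are effectively written in unary.*

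We will use the standard facts

$$\sum_m w(m)z^m=(1-z)^{-\alpha}=\exp\Big(\alpha\sum_{\ell\ge1}z^\ell/\ell\Big),\tag{1}$$

$$w(m)=\Theta\big((m+1)^{\alpha-1}\big),\qquad |w(m\pm1)-w(m)|=O(w(m)/m)\ \text{ for }m\ge1.\tag{2}$$

Assume $N\ge2$, and put $\Lambda=\max_{0\le m,m'\le N}w(m)/w(m')=N^{O(1)}$. Adding $\ell$ records to a cell is an injection on tables. So for releases of at most $N$ records,

$$Z(b-\ell a_e)\le\Lambda Z(b).\tag{3}$$

## 3. NESTED MARGINALS

**DEFINITION 3.1 (NESTED SCHEMA).** *The schema $\{\emptyset\}$, which publishes only the number of records, is nested. Adding one new attribute to every set of a nested schema gives a nested schema. So does taking the union of two nested schemas on disjoint, nonempty sets of attributes.*

Examples include:

- all one-way marginals;
- one sensitive attribute tabulated separately against each other attribute;
- several sensitive attributes, each tabulated against its own level of a single generalization hierarchy, with levels encoded as induced attributes [14].

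**PROPOSITION 3.1.** *A schema is nested if and only if it is decomposable and its interaction graph has no induced path on four vertices.*

*Proof.* Both operations in Definition 3.1 preserve these properties. Conversely, a connected graph with no induced four-vertex path or four-cycle has a vertex adjacent to all others [20]. That vertex lies in every maximal clique. We can therefore always split into components or remove a common attribute, and induct. ∎

**THEOREM 3.1 (ALGORITHM).** *Fix a rational α > 0. For nested schemas, given as part of the input, COUNT and CELL can be solved deterministically in time $\exp(O(\log^7(dN/\varepsilon)))$. The posterior mean of any cell can be approximated within $e^{\pm\varepsilon}$ in the same time. For each fixed nested schema, SAMPLE can also be solved in this time.*

**THEOREM 3.2 (HARDNESS).** *Fix a schema that is not nested and a rational $0<\alpha<1/24$. Then COUNT and CELL are NP-hard, and SAMPLE is NP-hard under randomized reductions.*

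*If the schema is decomposable, then for every fixed $k$ this holds on releases with $Z(b)>0$ whose nonzero counts are all at least $k$. On these releases it holds even for approximation factor $2^{cN}$, additive error $c$, and total variation distance $1/2$, respectively, for some constant $c>0$.*

**COROLLARY 3.1 (DICHOTOMY).** *Suppose NP does not have randomized quasi-polynomial algorithms. For a fixed schema and any one of the three problems, the following are equivalent:*

1. *The schema is nested.*
2. *The problem is solvable in quasi-polynomial time for every fixed rational α > 0.*
3. *It is solvable in quasi-polynomial time for some rational $0<\alpha<1/24$.*

## 4. SUMMARIZING ROW SUMS

Let $T(\rho,\kappa)$ be the total weight of two-way tables with row sums $\rho$ and column sums $\kappa$. It depends only on the *shapes* of $\rho$ and $\kappa$, meaning their multisets of nonzero entries. The *size* $|\rho|$ is the sum of the entries. There are $e^{\Theta(\sqrt N)}$ shapes of size $N$, but the matrix $T$ is entrywise close to a matrix of much smaller rank.

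**THEOREM 4.1 (SUMMARIES).** *Let $0<\eta\le1/2$. There are $R=\exp(O(\log^7(N/\eta)))$ and maps $\Phi,\Psi$ from shapes of size at most $N$ to $\mathbb Q^R$ such that*

$$e^{-\eta}\,T(\rho,\kappa)\le\langle\Phi(\rho),\Psi(\kappa)\rangle\le e^{\eta}\,T(\rho,\kappa)$$

*for all such $\rho,\kappa$. The vector $\Phi(\rho)$ can be computed in time $R^{O(1)}$.*

We will treat the few largest rows and columns exactly. In all other cells, we will replace the sum in (1) by a sum with few terms. Each resulting error is charged to margins in which mass has been removed or moved to the largest rows and columns. Such margins cannot have much more weight than the original ones.

### 4.1 Heavy Rows and Columns

Let $K=8p\ge32$, where the integer $p$ is a sufficiently large constant multiple of $\log(N/\eta)$. Use tables with $n=N+K$ rows and columns. Call the first $K$ rows and the first $K$ columns *heavy*, and the others *light*. A cell is *inner* if its row and column are both light, and a *corner cell* if both are heavy.

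A pair $b=(\rho,\kappa)$ of nonnegative integer vectors is *ordered* if $|\rho|=|\kappa|\le N$ and, in each vector, every heavy entry is at least every light entry. Sorting makes any two shapes of equal size at most $N$ ordered.

**DEFINITION 4.1 (SHIFT).** *Let $e$ be inner and $\ell\ge0$. The vector $\ell a_e$ is a shift of cost $\Lambda$. The vector $\ell a_e-u$ is a shift of cost $\Lambda(n\Lambda)^{4K}$ if $u$ is a nonzero, nonnegative integer vector supported on heavy rows and columns, and its row part and column part have the same total $|u|\le\ell$.*

**LEMMA 4.1.** *Let $b$ be ordered and let $v$ be a shift. Either $b-v$ has a negative entry, or it is ordered and $T(b-v)\le\operatorname{cost}(v)\,T(b)$.*

*Proof.* Subtracting $v$ lowers light entries, raises heavy entries, and does not increase the total. So order is preserved. Shifts $\ell a_e$ are covered by (3).

Next suppose $b'$ is obtained from $b$ by transferring $m\ge1$ units from a light row $i$ to a heavy row $r$. Given a table with margins $b'$, exchange its entries in rows $r$ and $i$, one column at a time. The sum of row $r$ starts at $\rho_r+m$ and would end at $\rho_i-m<\rho_r$. At the first column that would bring it to $\rho_r$ or below, move just enough to reach $\rho_r$, and stop.

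The result has margins $b$. Full exchanges preserve weight, so the weight changes by a factor of at most $\Lambda^2$. The original table is determined by the result, the last column, and one old entry. Hence $T(b')\le(n\Lambda)^2T(b)$. The same holds for columns.

Finally, (3) gives $T(b-\ell a_e+u)\le\Lambda T(b-|u|a_e+u)$. The margins on the right arise from $b$ by at most $2K$ transfers, each preserving order. ∎

### 4.2 Smoothness

For an integer vector $b$, let $H(b)$ be the total weight of tables with margins $b$ whose inner cells are all zero.

**LEMMA 4.2.** *There is a constant $c_0\ge1$ with the following property. Let $e$ be inner. Let $I\subseteq[1,N]$ be an interval of $W$ integers with $\min I\ge c_0K^4W$. Let $(\xi_\ell)_{\ell\in I}$ satisfy $\sum|\xi_\ell|\le2$ and $\sum\xi_\ell\ell^m=0$ for $0\le m<p$.*

*Then there is a finitely supported function $\mu\ge0$ on shifts, with $\sum_v\mu(v)\operatorname{cost}(v)\le n^{O(1)}2^{-p}$, such that*

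$$\Big|\sum_{\ell\in I}\xi_\ell H(b-\ell a_e)\Big|\le\sum_v\mu(v)H(b-v)$$

*for every integer vector $b$ with row total at most $N$.*

*Proof.* Write $e=(i,j)$. Let $\theta=c_1K^2W$, where $c_1$ is a large integer constant, and define

$$\chi(m)=\min\{1,\max\{0,(m-\theta)/\theta\}\}.$$

To each corner cell $(r,s)$ associate the *triple* of cells $(i,s),(r,j),(r,s)$. It satisfies

$$a_e=a_{is}+a_{rj}-a_{rs}.\tag{4}$$

Given a table, independently mark each cell $f$ that belongs to some triple, with probability $\chi(X_f)$. A marking is *good* if it contains $p$ disjoint, fully marked triples. Splitting each table's weight by these probabilities gives $H=H_{\rm good}+H_{\rm bad}$.

**Good markings.** Put $\nabla F(b)=F(b)-F(b-a_e)$. A fully marked triple with entries $x,y,z$ has weight

$$\psi(x,y,z)=(w\chi)(x)\,(w\chi)(y)\,(w\chi)(z),$$

which we extend by zero to negative arguments. By (4), applying $\nabla$ to the total weight of a fixed marking amounts to replacing one such factor by

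$$\psi(x,y,z)-\psi(x-1,y-1,z+1).$$

This difference vanishes unless $x,y,z\ge\theta$. By (2), its absolute value is at most $(c_2/\theta)\,w(x)w(y)w(z)$, where $c_2$ depends only on α.

For each good marking choose $p$ disjoint marked triples, and apply one difference to each. Now sum over the markings that chose the same triples. The marking probabilities of the remaining cells sum to at most one. There are at most $K^{2p}$ choices of triples, so

$$|\nabla^pH_{\rm good}|\le(c_2K^2/\theta)^pH.$$

The moment conditions give $\sum\xi_\ell z^\ell=(1-z)^p\sum_{\ell\in I}q_\ell z^\ell$. Each division by $1-z$ takes partial sums, so $\sum|q_\ell|\le2W^p$. Therefore

$$\Big|\sum_\ell\xi_\ell H_{\rm good}(b-\ell a_e)\Big|\le(c_2K^2/\theta)^p\sum_\ell|q_\ell|\,H(b-\ell a_e).$$

For $c_1\ge2c_2$, the coefficients on the right sum to at most $2\cdot2^{-p}$.

**Bad markings.** By (2), there is $c_3\ge1$ with $w(m)\le c_3w(m')$ whenever $m/2\le m'\le m$. There is also an integer constant $L$ such that

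$$c_3\sum_{m<2h}w(m)\le2^{-32}\sum_{2h\le m\le Lh}w(m)\qquad\text{for all integers }h\ge1.\tag{5}$$

Call an entry *tiny* if it is below $2\theta$, and *small* if it is below $2L\theta$. Unmarked cells of triples are tiny. We claim that a table which can receive a bad marking has one of the following properties.

- (A) At least $K^2/8$ corner cells are small.
- (B) For some heavy row $r$, there are $p$ heavy columns $s$ such that $X_{is}$ is tiny and $X_{rs}$ is not small.
- (B′) Property (B) holds with rows and columns exchanged.

If at least $K/4$ of the entries $X_{is}$ in heavy columns are tiny and (B) fails, then every heavy row has at least $K/8$ small corner cells. This gives (A). The same reasoning applies to the entries $X_{rj}$.

Otherwise, more than $3K/4$ cells of each of these two kinds are marked. Delete the heavy rows and columns used by a maximal disjoint family of marked triples. This family has fewer than $K/8$ members. At least $K/2$ rows $r$ with $(r,j)$ marked and $K/2$ columns $s$ with $(i,s)$ marked remain. By maximality, all corner cells between them are unmarked, which again gives (A).

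We now bound the weight of each kind of table among those counted by $H(b-\ell a_e)$, for $\ell\in I$. Take $c_0=2c_1L^2$, so that $\ell\ge2K^2L^2\theta$. All tables constructed below then have at most $N$ records.

*Property (B).* Fix $r$ and the $p$ columns, in at most $K2^K$ ways. Choose integers $y_s\in[2\theta,L\theta]$ for these columns, and put $\Delta=\sum_s(y_s-X_{is})\le\ell$. Form $X'$ by raising $X_{is}$ to $y_s$, lowering $X_{rs}$ by the same amount, and adding $\Delta$ to $X_{rj}$.

The margins of $X'$ are $b-(\ell-\Delta)a_e$, and each $X_{rs}$ loses at most half its value. If $x$ lists the old entries $X_{is}$, then

$$w(X)\,w(y)\le\Lambda c_3^{\,p}\,w(X')\,w(x).$$

The map $(X,y)\mapsto(X',x)$ is injective. Summing and using (5) with $h=\theta$, the tables with property (B) weigh at most

$$K2^K\Lambda\,2^{-32p}\sum_{\Delta=0}^{\ell}H(b-(\ell-\Delta)a_e).$$

The coefficients, multiplied by their costs, sum to at most $n^{O(1)}2^{-p}$. Property (B′) is symmetric.

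*Property (A).* Since $K\ge32$, at least $K^2/16$ small corner cells lie outside row 1 and column 1. Fix a set $S$ of exactly that many, in at most $2^{K^2}$ ways.

First add $KL^2\theta$ to each cell $(r,1)$ and $(1,r)$ with $2\le r\le K$. This increases the margins by a fixed vector $u$ with $|u|\le2K^2L^2\theta\le\ell$.

Then raise each $(r,s)\in S$ to a chosen integer $y_{rs}\in[2L\theta,L^2\theta]$. Subtract the increase from $(r,1)$ and $(1,s)$, and add it to $(1,1)$. This step preserves the margins and keeps all entries nonnegative.

Let $X'$ be the result, and let $x$ list the old entries on $S$. Outside $S$, fewer than $2K$ cells change, so $w(X)w(y)\le\Lambda^{2K}w(X')w(x)$. Again $(X,y)\mapsto(X',x)$ is injective. By (5) with $h=L\theta$, the tables with property (A) weigh at most

$$2^{K^2}\Lambda^{2K}2^{-2K^2}H(b-\ell a_e+u).$$

The coefficient times the cost is $2^{-K^2}n^{O(K)}$. This is at most $2^{-p}$ by the choice of $K$.

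Multiply the bounds for bad markings by $|\xi_\ell|$, sum over $\ell$, and add the bound for good markings. No coefficient depends on $b$, so this defines $\mu$. ∎

### 4.3 Proof of Theorem 4.1

Divide $[1,N]$ into consecutive intervals. An interval that starts at $\ell$ has length $\max\{1,\lfloor\ell/(c_0K^4)\rfloor\}$, except that the last one may be shorter. There are $O(K^4\log N)$ intervals.

On each interval, Carathéodory's theorem gives rational weights $\omega_\ell\ge0$, at most $p$ of them nonzero, with the same moments of orders $0,\dots,p-1$ as the weights $1/\ell$. They can be found by linear programming. Their combined support $Q$ has size $O(K^5\log N)$.

Put $\xi_\ell=\omega_\ell-1/\ell$. On intervals of length one $\xi$ vanishes, and on the others Lemma 4.2 applies.

For $0\le\tau\le1$, define $T_\tau$ like $T$, but give inner cells the weights generated by

$$\exp\Big(\alpha\sum_{\ell\le N}\big((1-\tau)/\ell+\tau\omega_\ell\big)z^\ell\Big).$$

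These weights are nonnegative, and $T_0=T$ on margins of total at most $N$. Differentiating,

$$\frac{d}{d\tau}T_\tau(b)=\alpha\sum_{e\text{ inner}}\sum_\ell\xi_\ell\,T_\tau(b-\ell a_e).$$

Conditioning on the inner cells writes $T_\tau$ as a nonnegative combination of translates of $H$. Apply Lemma 4.2 to each translate, and sum over cells and intervals. For ordered $b$ we obtain

$$\Big|\frac{d}{d\tau}T_\tau(b)\Big|\le\sum_v\bar\mu(v)T_\tau(b-v),\qquad\text{where}\quad\gamma:=\sum_v\bar\mu(v)\operatorname{cost}(v)\le n^{O(1)}2^{-p}\le\eta/4.$$

Let $\delta$ be the maximum of $|T_\tau(b)/T(b)-1|$ over all $\tau$ and the finitely many ordered $b$. By Lemma 4.1, the derivative above is at most $\gamma(1+\delta)T(b)$ in absolute value. Integrating gives $\delta\le\gamma(1+\delta)$, so $\delta\le\eta/2$. Thus $T_1$ is within $e^{\pm\eta}$ of $T$ on sorted margins. Both vanish when the sizes differ.

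It remains to factor $T_1$. Write $[x^m]$ for coefficient extraction. For sorted $\rho$, define

$$g_m(s,z)=[x^m]\ \exp\Big(\sum_{\ell\in Q}s_\ell x^\ell\Big)\prod_{r\le K}(1-z_rx)^{-\alpha},\qquad\Phi(\rho)=\prod_{r\le K}t_r^{\rho_r}\prod_{i>K}g_{\rho_i}(s,z).$$

This is a polynomial of degree at most $N$ in $2K+|Q|$ variables. We identify it with its vector of $R=(N+1)^{2K+|Q|}$ coefficients, which truncated multiplication computes in time $R^{O(1)}$. Note that $\log R=O(K^5\log^2N)$.

Now apply the following operations to $\Phi(\rho)$.

1. Substitute $z_r=y_r$ and $s_\ell=\alpha\omega_\ell\sum_{j>K}y_j^\ell$.
2. Replace each monomial $\prod_rt_r^{m_r}$ by $\prod_r[x^{m_r}]\prod_{j\le n}(1-xy_j)^{-\alpha}$.
3. Extract the coefficient of $y^\kappa$, with $\kappa$ sorted.

The first two steps produce the product of the generating functions of all rows, so the third gives $T_1(\rho,\kappa)$. The operations are linear and do not depend on $\rho$. Their composition is $\Psi(\kappa)$. ∎

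## 5. ALGORITHMS

We represent the consistent tables by a weighted list of their shapes. Theorem 4.1 lets us keep this list short without knowing how it will be used later.

### 5.1 Lists and Pruning

**DEFINITION 5.1 (LIST).** *A list is a formal sum $F=\sum F_{\rho\sigma}[\rho,\sigma]$ of pairs of shapes, with nonnegative coefficients. Its tests are the numbers*

$$F(\kappa,\kappa')=\sum F_{\rho\sigma}\,T(\rho,\kappa)\,T(\sigma,\kappa').$$

*A list approximates $F$ with error $\eta$ if each of its tests is within a factor $e^{\pm\eta}$ of the corresponding test of $F$.*

We abbreviate $[\rho,\emptyset]$ to $[\rho]$, and write $\cup$ for multiset union. All shapes below have size at most $N$. We use three operations, extended linearly in each argument:

- **Product:** $[\rho,\sigma]\cdot[\rho',\sigma']=[\rho\cup\rho',\sigma\cup\sigma']$.
- **Take:** $\operatorname{Take}_m[\rho,\sigma]=\sum_x[\rho\cup x,\sigma-x]$, over integer vectors $0\le x\le\sigma$ with $|x|=m$.
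- **Join:** $[\rho]*[\sigma]=\sum_X[\operatorname{shape}(X)]$, over two-way tables with margins $\rho,\sigma$.

**LEMMA 5.1.** *If the inputs of any of these operations are replaced by approximations, the error of the output is at most the sum of their errors.*

*Proof.* It suffices to write each output test as a nonnegative combination of tests of any one input, with the other input held fixed. Splitting a table into two groups of rows gives

$$T(\rho\cup\rho',\kappa)=\sum_{0\le y\le\kappa}T(\rho,\kappa-y)\,T(\rho',y).$$

This handles products. Together with its transpose, it gives

$$(\operatorname{Take}_mF)(\kappa,\kappa')=\sum_{0\le y\le\kappa,\ |y|=m}F(\kappa-y,\ y\cup\kappa').$$

Finally, the test of $[\rho]*[\sigma]$ at $(\kappa,\emptyset)$ is the total weight of three-way tables with one-way sums $\rho,\sigma,\kappa$. It therefore equals $\sum_YT(\rho,\operatorname{shape}(Y))$, over tables $Y$ with margins $\sigma,\kappa$. The roles of $\rho$ and $\sigma$ are symmetric. ∎

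**LEMMA 5.2 (PRUNING).** *Any list can be replaced, with error $4\eta$, by a list with at most $R^2$ terms. The time is polynomial in $R$ and the encoding length of the list.*

*Proof.* The vector $\sum F_{\rho\sigma}\,\Phi(\rho)\otimes\Phi(\sigma)$ has dimension $R^2$. A basic feasible solution expresses it as a nonnegative combination of at most $R^2$ of the same terms. By Theorem 4.1, its inner product with $\Psi(\kappa)\otimes\Psi(\kappa')$ is within $e^{\pm2\eta}$ of the corresponding test of either list. ∎

To approximate $\operatorname{Take}_m[\rho,\sigma]$, expand

$$[\rho,\emptyset]\cdot\prod_j\sum_{x=0}^{\sigma_j}[(x),(\sigma_j-x)],$$

pruning after each factor. Then keep only the terms whose first shape has size $|\rho|+m$. This selection adds no error, because each test sees only one pair of sizes. For a general list, treat each term in this way, add the results, and prune. The added error is $O(N\eta)$.

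To approximate $[\rho]*[\sigma]$ when $|\rho|=|\sigma|$, start from $[\emptyset,\sigma]$ and apply $\operatorname{Take}_{\rho_1},\operatorname{Take}_{\rho_2},\dots$ in turn. This fills the table row by row. For two lists, treat each pair of terms, add, and prune. The added error is $O(N^2\eta)$.

### 5.2 Proof of Theorem 3.1

**Algorithm 1: Summarize(b)**

```
if the marginals in b have different totals then return the zero list
if the schema is {∅} and the total is m then return [(m)]
if some attribute A lies in every marginal then
    F ← [∅]
    for each value a of A that occurs in b do
        F ← Prune(F · Summarize(slice of b at A = a, with A removed))
    return F
else
    split b into releases b′, b″ on disjoint attribute sets
    return the approximate join of Summarize(b′) and Summarize(b″)
```

Without pruning, the algorithm returns $F_b=\sum_X[\operatorname{shape}(X)]$, summed over consistent tables. Indeed, slices along a common attribute can be filled independently. For a disjoint union, a table is specified by its two projections and a two-way table between their nonzero cells.

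Since $T(\rho,(N))=w(\rho)$ for $|\rho|=N$, we have $Z(b)=F_b((N),\emptyset)$.

There are $O(dN)$ recursive calls. By Lemma 5.1 the total error is $O(dN^3\eta)$, so we take $\eta=\Theta(\varepsilon/(dN^3))$. The number of arithmetic operations is polynomial in $d$, $N$ and $R$.

To control bit lengths, round coefficients down after each pruning. The exact lists being approximated have integer coefficients of size at most $2^{\operatorname{poly}(d,N)}$, and nonzero values of $T$ lie within $2^{\pm\operatorname{poly}(N)}$. Keeping $\operatorname{poly}(N)+\log(R^2/\eta)$ fractional bits therefore adds only $O(\eta)$ error per pruning. This solves COUNT.

For CELL, remove the factor of cell $e$ from the generating function using (1):

$$\Pr[X_e=m]=w(m)\sum_{j=0}^{N-m}(-1)^j\binom\alpha j\frac{Z(b-(m+j)a_e)}{Z(b)}.$$

By (2) and (3), each term is $N^{O(1)}$ in absolute value. So it suffices to run COUNT with accuracy $\varepsilon/N^{O(1)}$.

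Differentiating (1) gives $m\,w(m)=\alpha\sum_{\ell=1}^m w(m-\ell)$. Hence

$$\mathbb E[X_e]=\alpha\sum_{\ell\ge1}Z(b-\ell a_e)/Z(b).$$

All terms are nonnegative, so this gives the posterior mean with relative error.

For SAMPLE, choose $(e,\ell)$ with probability $\alpha Z(b-\ell a_e)/(NZ(b))$. Sample recursively from $b-\ell a_e$, and add $\ell$ records to $e$. By the same identity and induction, a table $X$ is produced with probability

$$\sum_e\frac{X_e\,w(X)}{NZ(b)}=\frac{w(X)}{Z(b)}.$$

For a fixed schema there are polynomially many choices in each of at most $N$ steps. Normalized estimates of accuracy $O(\varepsilon/N)$ therefore suffice. ∎

## 6. HARDNESS

Giving an attribute a one-element domain removes it from the problem, and a marginal contained in another can be filled in by summation. So it suffices to prove hardness for the restriction of a schema to some of its attributes.

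### 6.1 Decomposable Schemas

By Proposition 3.1, it suffices to treat the schema AB, BC, CD. We use the following result of Petrank [19] on bounded three-dimensional matching.

*There is $\gamma>0$ such that, given $q$ elements and a family of triples with each element in at most three triples, it is NP-hard to distinguish two cases:*

- *YES: some disjoint triples cover all elements.*
- *NO: every disjoint family of triples leaves at least $\gamma q$ elements uncovered.*

We may assume that each element $x$ lies in $d_x\ge1$ triples. Let $J$ be a large constant, and measure all counts in units of $M=2^{J+10}\ge k$. The values of B are the elements, the values of C are the triples, and D is binary.

- **AB.** Element $x$ has one count 5, one count 17, $d_x-1$ counts 16, and $2(d_x-1)$ counts 3. We call these at most eight cells the *items* of $x$.
- **BC.** Each incident element–triple pair has count 22.
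- **CD.** Each triple has counts 15 and 51.

These marginals agree on B and on C, so a consistent table exists. We have $N\le66Mq$. Let $I\le8q$ be the number of items. Each item can use at most six cells of the full table, so at most $48q$ cells can be nonzero.

For a consistent table, let $S_j=\{e:X_e\ge2^j\}$ and $s_j=|S_j|$. Every item has a cell in $S_J$. Call $s_J-I$ the *defect* of the table.

**LEMMA 6.1.** *In the YES case, some consistent table has exactly $I$ nonzero cells. In the NO case, every consistent table has defect at least $\gamma q/7$.*

*Proof.* Given a perfect cover, each element sends items 5 and 17 to its covering triple, and items 3, 3 and 16 to each of its other triples. A chosen triple fills its count 15 with three 5s. Any other triple fills it with five 3s. No item is split.

Conversely, take a table of defect $t$. Call an element *clean* if each of its items has exactly one cell in $S_J$. At most $t$ elements are not clean. Move each item of a clean element entirely into that cell. This moves fewer than $5\cdot2^J<M/200$ records per item.

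Consider a BC count of a clean element, or a CD count of a triple whose elements are all clean. It involves at most 24 items, so it changes by less than $M$. It is a multiple of $M$ before and after, so it does not change.

A clean element thus packs whole items into groups of total 22. The only way is one group $\{5,17\}$ and otherwise groups $\{3,3,16\}$. Say that the element *selects* the triple that receives its 5.

A triple of clean elements can form 15 only from three 5s or from five 3s. So it is selected by all of its elements or by none. The triples selected by three clean elements are disjoint. They cover every element that shares no triple with an unclean element, and hence all but at most $7t$ elements. ∎

Tables with large defect have small weight, but there are many of them. The next lemma shows that the first effect wins when $\beta=1/24-\alpha$ is positive.

**LEMMA 6.2.** *The consistent tables of defect at least $t$ have total weight at most*

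$$(J+16)^{48q}\,2^{28q}\,2^{J((\alpha-1)I-\beta t)}.$$

*Proof.* Entries are below $2^{J+15}$, so there are at most $(J+16)^{48q}$ possible chains $S_0\supseteq S_1\supseteq\cdots$. Fix one, and let $r_j$ be the rank of $\{a_e:e\in S_j\}$.

Choose a basis of $S_0$ that contains a basis of every $S_j$. A consistent table with this chain is determined by its entries outside the basis. A cell in $S_j\setminus S_{j+1}$ has $2^j$ possible values. So there are at most $\prod_{j\ge1}2^{s_j-r_j}$ such tables.

For $m\ge1$ we have $w(m)=\prod_{i\le m}(1-(1-\alpha)/i)\le m^{\alpha-1}$. Each table therefore weighs at most $\prod_{j\ge1}2^{(\alpha-1)s_j}$, and the chain contributes at most

$$\prod_{j\ge1}2^{\alpha s_j-r_j}.$$

Fix $j\le J$. Let $g$ count the elements having an item whose cells in $S_j$ use at least two triples. Let $h$ count the triples in which some item has cells in $S_j$ with both values of D. An element has at most eight items and three triples, and a triple meets at most 24 items. Hence $s_j-I\le16g+24h$.

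We claim that $r_j\ge I+g+h$. The projection to AB has rank $I$, and differences of two cells of one item lie in its kernel. The $g$ elements supply such differences whose BC parts are nonzero and have disjoint supports. The $h$ triples supply differences whose BC parts vanish and whose CD parts are nonzero and have disjoint supports. These $g+h$ vectors are independent, which proves the claim.

It follows that

$$\alpha s_j-r_j\le(\alpha-1)I-\beta(s_j-I)\le(\alpha-1)I-\beta t.$$

Each of the at most 14 nonempty levels above $J$ has exponent at most $48\alpha q\le2q$. ∎

In the YES case, Lemma 6.1 and (2) give

$$Z(b)\ge Z_0:=2^{-c'q}\,2^{J(\alpha-1)I},$$

where $c'$ does not depend on $J$. Choose $J$ so large that the bound of Lemma 6.2 at $t=\gamma q/14$ is at most $8^{-q}Z_0$. Each of the three problems now separates the two cases.

- **COUNT.** In the NO case, $Z(b)\le8^{-q}Z_0$. An approximation within $2^q=2^{\Omega(N)}$ suffices.
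- **SAMPLE.** In the YES case, the defect is below $\gamma q/14$ with probability at least $1-8^{-q}$. In the NO case, no consistent table has such a defect. A sampler with error $1/2$ suffices.
- **CELL.** The expected defect is $\sum_e\Pr[X_e\ge2^J]-I$. It is at most $\gamma q/14+o(1)$ in the YES case and at least $\gamma q/7$ in the NO case. Error $\gamma/2000$ on each of the at most $48q$ cells suffices.

This proves Theorem 3.2 for decomposable schemas.

### 6.2 Other Schemas

For the remaining schemas, deciding whether $Z(b)>0$ is NP-complete [1]. We recall the argument to confirm that it applies to unary counts.

If some clique of the interaction graph lies in no marginal, restrict to a minimal such clique. This gives all $(m-1)$-subsets of $m\ge3$ attributes. Otherwise the graph is not chordal, and we restrict to a chordless cycle.

The triangle AB, BC, AC is NP-complete with unary counts [6, 12]. To lengthen a cycle, insert a copy of an attribute and publish a diagonal marginal between the two copies.

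To pass from $m$ to $m+1$ attributes in the clique case, add a binary attribute. Publish the constant table with entries $N$ as the marginal that omits it. In the other marginals, put the given release in the first layer, and put the marginals of the constant table minus that release in the second layer. Consistent tables correspond exactly. For a fixed schema, all sizes stay polynomial.

COUNT and SAMPLE each decide consistency directly. With inverse-polynomial accuracy, CELL identifies a cell that is occupied in some consistent table. Removing one record from that cell and repeating constructs a consistent table whenever one exists, and the result can be checked. This completes the proof of Theorem 3.2. ∎

## 7. RELATED WORK

The use of decomposable marginals for private data publishing, with maximum entropy as the model of inference, follows Kifer and Gehrke [14]. Attackers who learn from the release were studied by Kifer [13]. Markov bases [7, 8] and data augmentation [9] give sampling procedures for multiway tables, without general bounds on running time.

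For two-way tables and α = 1, earlier guarantees covered large margins [10] and smooth margins [3]. The recent algorithms [17, 18] handle arbitrary margins, written in binary, in randomized polynomial time. They are faster than ours in that case. Theorem 3.1 covers any number of nested marginals and every fixed α, including α < 1, where the cell weights are not log-concave.

Barvinok [2] used low-rank approximations of symmetric polynomials to count tables with bounded margins. Our operations on shapes come from the product, coproduct and Kronecker product of symmetric functions [16]. Pruning partial solutions by convexity or linear algebra appears in [14] and in the rank-based approach [4]. The ingredient we add is Theorem 4.1, whose relative error bound holds for all margins.

Nested schemas correspond to the hierarchical queries of probabilistic databases [5]. Section 6.2 is known [1, 6, 12]. Splitting a flow into few paths is known to be hard to approximate [11], and Lemma 6.1 is in that spirit. Lemma 6.2 turns this kind of sparsity gap into hardness of inference for an explicit range of priors.

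## 8. CONCLUSIONS AND FUTURE WORK

Decomposable marginals are easy to audit against a maximum entropy attacker. They can be NP-hard to audit against an attacker with a Dirichlet prior, even when every nonzero published count exceeds a prescribed constant. Unless NP has randomized quasi-polynomial algorithms, nested schemas are exactly the fixed schemas that admit quasi-polynomial inference for every fixed symmetric Dirichlet prior.

Two questions remain open. The first is whether nested schemas admit polynomial-time inference for every fixed α. The second is how far the bound 1/24 can be raised. In particular, our results do not decide whether approximate uniform counting is tractable for all decomposable schemas.
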